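# ADAPTIVE ESTIMATION UNDER GLOBAL MISSPECIFICATION WITH BALANCED HELLINGER DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how well the *true* value of a scalar parameter defined by moment equalities can be estimated when the data distribution lies at a fixed, unknown Hellinger distance from the ideal one. Error is measured per unit of that distance. The benchmark is an oracle that knows the data distribution and a bound $R$ on the distance. Given $C>1$, we seek one estimator within a constant factor of the oracle for every $R$ at least $C$ times the distance from the data to the model. In the worst case over models, the critical factor is
$$\gamma_C=1+\frac{2}{C+2\sqrt C-1}.$$
No estimator can guarantee a smaller factor, and the minimum Hellinger distance estimator and its exponentially tilted version cannot guarantee any factor below 2. We introduce the balanced Hellinger distance (BHD) estimator, which attains any prescribed factor above $\gamma_C$ at every misspecified distribution. BHD is root-$n$ asymptotically normal at every such distribution, with no moment, uniqueness or rank condition on it. At regular correctly specified distributions, it is efficient and attains the local minimax bound. We assume i.i.d. data, a compact convex parameter set, a smooth nondegenerate moment function of Vapnik–Chervonenkis type, and a known moment bound on the ideal distribution.

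**Keywords:** moment condition models; global misspecification; local misspecification; Hellinger distance; adaptation; semiparametric efficiency.

## 1. Introduction

A researcher who fits an overidentified model seldom believes that it holds exactly, and seldom knows by how much it fails. An estimator should therefore be judged over the whole range of possible departures. The literature on moment condition models treats the two ends of this range by different standards.

Under *local* misspecification, the data distribution is within $O(n^{-1/2})$ of an ideal distribution that satisfies the model. The standard is accuracy for the true parameter, the one attached to the ideal distribution. Following Beran (1977), Kitamura, Otsu and Evdokimov (2013, KOE hereafter) obtain the minimax bound over Hellinger balls for regular Fisher consistent estimators. They show that the minimum Hellinger distance (HD) estimator attains it.

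Under *global* misspecification, the departure is fixed. The usual standard is root-$n$ normality around a pseudo-true value; see White (1982), Hall and Inoue (2003) and Schennach (2007). Antoine and Dovonon (2018, AD hereafter) show that their exponentially tilted Hellinger distance (ETHD) estimator meets both standards.

Two gaps remain. First, the global standard says nothing about the distance between the pseudo-true value and the true one. Second, it is met only at some misspecified distributions. AD assume exponential moments, a nonsingular Hessian-type matrix and a unique pseudo-true value, and they leave the failure of uniqueness for future work.

In this paper, we carry the local standard over to departures of fixed size. The bound of KOE is a bound on bias per unit of Hellinger distance, and we keep that criterion. We evaluate it at each data distribution, against an oracle that knows this distribution and a bound $R$ on the departure. The data reveal a lower bound $\delta$ on the departure, but no upper bound. We determine the exact worst-case price of competing with all oracles that have $R\ge C\delta$. It is the factor $\gamma_C$, which falls from 2 to 1 as $C$ increases from 1 to infinity. HD and ETHD can lose a factor arbitrarily close to 2, whatever $C$.

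We then construct an estimator that comes arbitrarily close to $\gamma_C$. Under Assumption 1 below, which restricts the model and not the data, the guarantee holds in finite samples once $\delta$ exceeds a multiple of $(\log n/n)^{1/2}$. The estimator has a unique pseudo-true value and is asymptotically normal at every misspecified distribution, including those at which ETHD has no probability limit. It keeps the first-order properties of HD at regular points of the model.

Several earlier results are related. Donoho and Liu (1988a) show that minimum distance functionals have worst-case bias within a factor 2 of the best possible, and Donoho and Liu (1988b) document their instability. Their worst case runs over data distributions, whereas our comparison holds at each one. Armstrong and Kolesár (2021), Bonhomme and Weidner (2022) and Andrews, Li and Shang (2026) derive optimal procedures under local misspecification. The comparison with a family of oracles is borrowed from Armstrong, Kline and Sun (2025), who work in a normal limit experiment. For fixed departures, Christensen and Connault (2023) bound counterfactuals at a given radius. Andrews, Barnhard and Carlson (2026) show that, in linear problems, pseudo-true values have a Bayesian justification only in special cases. The tools that we borrow for the construction are credited in Section 3.

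Section 2 defines the criterion and gives the lower bounds. Section 3 introduces BHD. Sections 4 and 5 study it under local and global misspecification, and Section 6 concludes. Proofs are in Appendices A, B and C.

## 2. HD and ETHD under global misspecification

### 2.1. The model and the criterion

Let $X_1,\dots,X_n$ be i.i.d. with distribution $Q$ on a closed subset $\mathcal X$ of a Euclidean space, and let $P_n$ be their empirical distribution. We write $\mathcal M$ for the set of all distributions on $\mathcal X$, and $Qf$ for $\int f\,dQ$. The moment function is $g:\mathcal X\times\Theta\to\mathbb R^m$, with $\Theta\subset\mathbb R^p$. As in KOE and AD, the target is a scalar $\tau(\theta)$.

**Assumption 1.**

(i) $\Theta$ is compact and convex with nonempty interior, and $\tau$ is continuously differentiable with nonvanishing gradient.

(ii) $g$ and $\partial g/\partial\theta'$ are continuous on $\mathcal X\times\Theta$. Their norms are at most $b(x)^{1/\alpha}$, for some $\alpha>2$ and some continuous function $b\ge1$.

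(iii) There is a constant $K$ such that, for each $\theta$, some $P_\theta\in\mathcal M$ has $P_\theta b<K$, $P_\theta g(\cdot,\theta)=0$ and $P_\theta[g(\cdot,\theta)g(\cdot,\theta)']$ nonsingular.

(iv) The functions $\lambda'g(\cdot,\theta)+\mu(b-K)$, with $\theta\in\Theta$, $\lambda\in\mathbb R^m$ and $\mu\ge0$, form a VC-subgraph class.

None of these conditions involves $Q$. Condition (iv) holds, for example, when $g(x,\theta)=A(\theta)h(x)$, since the functions then lie in a finite-dimensional space. This covers linear instrumental variables and polynomial moment conditions.

The ideal distributions are
$$\mathcal P_\theta=\{P\in\mathcal M:\ Pb\le K,\ Pg(\cdot,\theta)=0\},\qquad \mathcal P=\bigcup_\theta\mathcal P_\theta .$$
We call $Q$ *misspecified* if $Q\notin\mathcal P$. Some moment bound is needed. Without it, if $g$ is unbounded in every direction, every $Q$ is at distance zero from every $\mathcal P_\theta$, by the argument of Bahadur and Savage (1956).

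Let $\rho(P,Q)=\int\sqrt{dP\,dQ}$. We use the Hellinger distance in its angular form, $d(P,Q)=2\arccos\rho(P,Q)$, and put
$$d(Q,\theta)=\inf_{P\in\mathcal P_\theta}d(P,Q),\qquad \delta(Q)=\inf_\theta d(Q,\theta).$$
Theorem 3.1 below implies that $d(Q,\cdot)$ is continuous, and that $\delta(Q)>0$ exactly when $Q$ is misspecified.

Suppose that $Q$ is misspecified and that the ideal distribution is known to be at distance less than $R\in(\delta(Q),\infty]$. Define
$$L_R(y,Q)=\sup_{\theta:\ d(Q,\theta)<R}\frac{|y-\tau(\theta)|}{d(Q,\theta)},\qquad \kappa_R(Q)=\min_{y\in\mathbb R}L_R(y,Q).\tag{1}$$
Thus $L_R(y,Q)$ is the smallest $k$ such that reporting $y$ produces an error of at most $kr$ whenever the actual departure is $r<R$. No estimator can do better than $\kappa_R(Q)$. Theorem 4.2 shows that this bound reduces to the constant of KOE near the model.

**Definition 1.** A number $y$ is *$(C,\gamma)$-adaptive at $Q$* if $L_R(y,Q)\le\gamma\,\kappa_R(Q)$ for every $R\ge C\delta(Q)$.

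The restriction $C>1$ removes only those oracles that know the departure to be close to the smallest one compatible with the data.

### 2.2. Behavior of HD and ETHD, and a lower bound

Among probability weights $\pi$ with $\sum_i\pi_ig(X_i,\theta)=0$, HD maximizes $\rho(\pi,P_n)$ over $\pi$ and $\theta$. ETHD takes the weights $\hat\pi(\theta)$ that minimize $\sum_i\pi_i\log(n\pi_i)$, and maximizes $\rho(\hat\pi(\theta),P_n)$ over $\theta$. The uniqueness condition of AD can fail in the model of their first experiment.

**Proposition 2.1.** *Let $g(x,\theta)=(x-\theta,(x-\theta)^2-1)'$, $\Theta=[-20,20]$ and $Q=\frac12N(-10,1)+\frac12N(10,1)$. If $\hat\theta$ is HD or ETHD, with ties broken symmetrically, then $\Pr(\hat\theta>5)$ and $\Pr(\hat\theta<-5)$ both tend to $1/2$.*

The next result limits what any estimator can guarantee. It also shows that HD and ETHD fall short of this limit even when they converge.

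**Theorem 2.2.** *(Lower bounds) Let $C>1$. The following statements hold with identified models that satisfy Assumption 1, with $m=2$ and $p=1$.*

*(i) If $\gamma<\gamma_C$, there are a model and a misspecified $Q$ at which no number is $(C,\gamma)$-adaptive.*

*(ii) If $\gamma<2$, there are a model and a misspecified $Q$ at which the HD and ETHD estimators of $\tau$ converge in probability to a number $y$ with $L_R(y,Q)>\gamma\kappa_R(Q)$ for every $R\ge C\delta(Q)$.*

For comparison with the factor 2, we have $\gamma_4=9/7$, $\gamma_9=8/7$ and $\gamma_{25}=18/17$.

## 3. The Balanced Hellinger Distance estimator

BHD starts from a smoothed minimum distance estimate. It moves this estimate just far enough to be acceptable to the oracle with $R=C\delta$.

### 3.1. Definition and characterization of BHD

Fix $C>1$ and $\eta\in(0,1/2)$ with $6\eta\le\log C$. Neither constant depends on $n$.

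*Step 1: the distance profile.* Let $\psi(u)=u/(1+u)$ and $a=\cos^2(\pi\eta/2)$. Let $U_\theta$ be the set of functions
$$u=\lambda'g(\cdot,\theta)+\mu(b-K),\qquad \mu\ge0,$$
that satisfy $u\ge-a$ on all of $\mathcal X$. Define
$$S(Q,\theta)=\max_{u\in U_\theta}Q\psi(u),\qquad D(Q,\theta)=2\arcsin\sqrt{S(Q,\theta)}.\tag{2}$$
This modifies the dual program of HD in KOE. The constraint makes $\psi(u)$ bounded, which is why $Q$ needs no moments.

*Step 2: balancing.* Let $W$ be uniform on the ball of radius $\eta/\mathrm{diam}\,\Theta$ centered at $0\in\mathbb R^p$. For continuous $f$ with $\max f>0$, put
$$\mathrm{smax}(f)=\exp\Big(E\log\max_\theta f(\theta)e^{W'\theta}\Big),$$
and put $\mathrm{smax}(f)=0$ otherwise. Smoothing a maximum by random perturbation is a known device; see Berthet et al. (2020). Since $EW=0$, we have, for $\max f>0$,
$$\max f\le\mathrm{smax}(f)\le e^\eta\max f.\tag{3}$$

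Let $D$ be a positive continuous function on $\Theta$. Its relative size is $z(\theta)=D(\theta)\,\mathrm{smax}(1/D)$, which lies between $D/\min D$ and $e^\eta D/\min D$. For $c>e^\eta$, define
$$k_c(z)=z^{-1}\big(1-(z/c)^{1/\eta}\big)_+^2,\qquad V_c^\pm(y)=\mathrm{smax}\big(\pm(\tau-y)k_c(z)\big).$$
The functions $V_c^+$ and $V_c^-$ measure the worst underestimation and overestimation over the window $\{z<c\}$. Let $Y_c$ solve $V_c^+(y)=V_c^-(y)$. Without the window and the smoothing, this equation is familiar from Lipschitz extension; see Chambolle, Lindgren and Monneau (2012).

*Step 3: the adjustment.* Use a narrow window $c_0=e^{2\eta}$ and a wide window $c_1=Ce^{-4\eta}$. Let $\nu=V_{c_1}^+(Y_{c_1})$, and define $y_-<y_+$ by
$$V_{c_1}^+(y_-)=V_{c_1}^-(y_+)=\gamma_C\,\nu .$$
Fix a continuously differentiable $\chi:\mathbb R\to[0,1]$ that equals the identity on $[\eta,1-\eta]$ and is within $\eta$ of the projection onto $[0,1]$. Set
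$$Y(D)=y_-+(y_+-y_-)\,\chi\Big(\frac{Y_{c_0}-y_-}{y_+-y_-}\Big).\tag{4}$$

For $Q\notin\mathcal P$, let $T(Q)=Y(D(Q,\cdot))$. For $Q\in\mathcal P$, let $T(Q)$ be the midrange of $\tau$ over $\{\theta:Q\in\mathcal P_\theta\}$. The **BHD estimator** is $\hat\tau=T(P_n)$.

**Theorem 3.1.** *Let Assumption 1 hold.*

*(i) The maximum in (2) is attained, $S<1$, and $D$ is continuous on $\mathcal M\times\Theta$ for the weak topology.*

*(ii) $(1-\eta)\,d(Q,\theta)\le D(Q,\theta)\le d(Q,\theta)$, and these quantities vanish if and only if $Q\in\mathcal P_\theta$.*

*(iii) $Y$ is well defined and continuous on the positive elements of $C(\Theta)$. There are signed measures $M_D$, with $(D,h)\mapsto\int h\,dM_D$ continuous, such that $\frac{d}{dt}Y(D_t)=\int\dot D_t\,dM_{D_t}$ along every continuously differentiable curve.*

For $Q\notin\mathcal P$, let $u_{Q,\theta}$ be a Borel selection of maximizers in (2), and write $S=S(Q,\theta)$. The influence function $\varphi_Q$ of BHD is given by
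$$\varphi_{Q,\theta}=\frac{\psi(u_{Q,\theta})-S}{\sqrt{S(1-S)}},\qquad \varphi_Q=\int\varphi_{Q,\theta}\,M_{D(Q,\cdot)}(d\theta).\tag{5}$$

### 3.2. First-order asymptotic properties of BHD

**Definition 2.** A distribution $P\in\mathcal P$ is *regular* if $Pb<K$, the equation $Pg(\cdot,\theta)=0$ has a unique solution $\theta^*$, this solution is interior to $\Theta$, and the matrices $\Omega=P[gg']$ and $G=P[\partial g/\partial\theta']$ at $\theta^*$ have ranks $m$ and $p$.

For regular $P$, let $\dot\tau$ be the gradient of $\tau$ at $\theta^*$, and put
$$\Sigma=(G'\Omega^{-1}G)^{-1},\quad B^*=\dot\tau'\Sigma\dot\tau,\quad F=\dot\tau'\Sigma G'\Omega^{-1},\quad \varphi_P=-Fg(\cdot,\theta^*).$$
At the other points of $\mathcal P$, set $\varphi_P=0$. In all cases, let $\sigma^2(Q)=Q\varphi_Q^2$.

**Theorem 3.2.** *(Efficiency) If Assumption 1 holds and the data are drawn from a regular $P$, then*
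$$\sqrt n(\hat\tau-\tau(\theta^*))=\sqrt n\,P_n\varphi_P+o_P(1)\xrightarrow{d}N(0,B^*).$$

## 4. BHD under local misspecification

When $Q$ is misspecified, $Q_n\to Q$ will mean weak convergence. When $Q$ is regular, it will mean weak convergence together with $Q_nb\to Qb$.

Like KOE and AD, we study mean square error over Hellinger balls with a moment restriction. Ours is stated in terms of $b$, so it also covers the Jacobian.

**Theorem 4.1.** *Let Assumption 1 hold and let $P$ be regular, with $Pb^q<M$ for some $q>1$. For $r>0$, let $\mathcal B_n=\{Q:d(P,Q)\le r/\sqrt n,\ Qb^q\le M\}$. Then*
$$\lim_{t\to\infty}\lim_{n\to\infty}\sup_{Q\in\mathcal B_n}E_Q\big[t\wedge n(\hat\tau-\tau(\theta^*))^2\big]=(1+r^2)B^*.$$

Locally, $d(P,Q)$ is twice the $L^2$ distance between $\sqrt{dP}$ and $\sqrt{dQ}$. With $r=2r'$, the right side is therefore the minimax bound $(1+4r'^2)B^*$ of KOE. The next result shows that criterion (1) extends theirs, and that BHD pays no price for adaptation in the local limit.

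**Theorem 4.2.** *Let Assumption 1 hold and let $P$ be regular. Let $Q_n\to P$ be misspecified, with $R_n\to0$ and $R_n/\delta(Q_n)\to\infty$. Then $\kappa_{R_n}(Q_n)$ and $L_{R_n}(T(Q_n),Q_n)$ both converge to $\sqrt{B^*}$.*

## 5. BHD under global misspecification

Our main result matches the lower bound of Theorem 2.2(i).

**Theorem 5.1.** *(Sharp adaptation) Let $C>1$ and $\gamma>\gamma_C$. There is $\eta_0>0$, depending only on $C$ and $\gamma$, such that the following hold for $\eta\le\eta_0$ in every model that satisfies Assumption 1.*

*(i) For every misspecified $Q$, the value $T(Q)$ is $(C,\gamma)$-adaptive at $Q$.*

*(ii) There is a constant $A$, depending only on $\eta$ and the VC index, such that for every $n\ge2$ and every $Q$ with $\delta(Q)\ge A\sqrt{\log n/n}$,*
$$\Pr\Big(L_R(\hat\tau,Q)\le\gamma\,\kappa_R(Q)\ \text{ for all }R\ge C\delta(Q)\Big)\ge1-\frac1n .$$

No identification condition is used. The constant $A$ may be large when $\eta$ is small.

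The next result holds for every $\eta$ allowed in Section 3.1.

**Theorem 5.2.** *(Asymptotics under global misspecification) Let Assumption 1 hold. Let $Q$ be misspecified or regular, let $Q_n\to Q$, and let the sample of size $n$ be drawn from $Q_n$. Then*
$$\sqrt n(\hat\tau-T(Q_n))=\sqrt n(P_n-Q_n)\varphi_Q+o_P(1)\xrightarrow{d}N(0,\sigma^2(Q)),$$
*and $\sigma(P_n)\to\sigma(Q)$ in probability.*

**Remark 1.** When $Q$ is misspecified, $Q_n$ may add a vanishing fraction of arbitrary outliers to $Q$. The theorem thus allows both types of misspecification to be present together. When $Q$ is regular, it allows departures that vanish at any rate.

**Remark 2.** If $\sigma(Q)>0$, the Wald interval based on $\sigma(P_n)$ has correct asymptotic coverage for $T(Q_n)$ along all these sequences. It is an interval for the pseudo-true value, whose distance from the true value is controlled by Theorem 5.1(i).

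## 6. Conclusion

We have extended the Hellinger minimax criterion from vanishing departures to fixed ones. Under Assumption 1, the worst-case price of not knowing the size of the departure is $\gamma_C$. BHD comes arbitrarily close to this price, is efficient at regular points of the model, and is asymptotically normal at every distribution outside it.

The results concern a scalar target and take $b$ and $K$ as given. A distribution that satisfies the moment equalities but has $Qb>K$ is treated as misspecified. We give no limit distribution at nonregular points of the model, and we do not claim that the factor $\gamma_C$ itself is attained by an asymptotically normal estimator. Computation and simulation evidence are left for future work.

## References

Andrews, I., Barnhard, H., and Carlson, J. (2026). 'True and pseudo-true parameters', arXiv:2604.15563.

Andrews, I., Li, R., and Shang, Y. (2026). 'Misspecification-averse estimation', arXiv:2604.23176.

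Antoine, B., and Dovonon, P. (2018). 'Robust estimation with exponentially tilted Hellinger distance', Working paper, November 2018.

Armstrong, T., Kline, P., and Sun, L. (2025). 'Adapting to misspecification', *Econometrica*, 93; arXiv:2305.14265.

Armstrong, T., and Kolesár, M. (2021). 'Sensitivity analysis using approximate moment condition models', *Quantitative Economics*, 12: 77–108.

Bahadur, R., and Savage, L. (1956). 'The nonexistence of certain statistical procedures in nonparametric problems', *Annals of Mathematical Statistics*, 27: 1115–1122.

Beran, R. (1977). 'Minimum Hellinger distance estimates for parametric models', *Annals of Statistics*, 5: 445–463.

Berthet, Q., Blondel, M., Teboul, O., Cuturi, M., Vert, J.-P., and Bach, F. (2020). 'Learning with differentiable perturbed optimizers', *Advances in Neural Information Processing Systems*, 33.

Bonhomme, S., and Weidner, M. (2022). 'Minimizing sensitivity to model misspecification', *Quantitative Economics*, 13: 907–954.

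Bousquet, O. (2002). 'A Bennett concentration inequality and its application to suprema of empirical processes', *Comptes Rendus Mathématique*, 334: 495–500.

Chambolle, A., Lindgren, E., and Monneau, R. (2012). 'A Hölder infinity Laplacian', *ESAIM: Control, Optimisation and Calculus of Variations*, 18: 799–835.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2014). 'Gaussian approximation of suprema of empirical processes', *Annals of Statistics*, 42: 1564–1597.

Christensen, T., and Connault, B. (2023). 'Counterfactual sensitivity and robustness', *Econometrica*, 91: 263–298.

Donoho, D., and Liu, R. (1988a). 'The "automatic" robustness of minimum distance functionals', *Annals of Statistics*, 16: 552–586.

——— (1988b). 'Pathologies of some minimum distance estimators', *Annals of Statistics*, 16: 587–608.

Hall, A., and Inoue, A. (2003). 'The large sample behaviour of the generalized method of moments estimator in misspecified models', *Journal of Econometrics*, 114: 361–394.

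Kitamura, Y., Otsu, T., and Evdokimov, K. (2013). 'Robustness, infinitesimal neighborhoods, and moment restrictions', *Econometrica*, 81: 1185–1201.

Ranga Rao, R. (1962). 'Relations between weak and uniform convergence of measures with applications', *Annals of Mathematical Statistics*, 33: 659–680.

Schennach, S. (2007). 'Point estimation with exponentially tilted empirical likelihood', *Annals of Statistics*, 35: 634–672.

van der Vaart, A., and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

White, H. (1982). 'Maximum likelihood estimation of misspecified models', *Econometrica*, 50: 1–25.

## Appendix A. Proofs of the results in Sections 2 and 3

**Proof of Proposition 2.1.** Let $|\theta|\le5$ and $I=(-7.5,7.5)$. By Chebyshev's inequality, weights with mean $\theta$ and variance 1 put mass at most $0.16$ outside $I$. By Cauchy–Schwarz, they satisfy $\rho(\pi,P_n)\le P_n(I)^{1/2}+0.4$. Since $Q(I)<0.007$, this bound is below $0.5$ with probability approaching one.

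At $\theta=10$, the $n_1$ observations from $N(10,1)$ follow the model. They can therefore be given weights $(1+o_P(1))/n_1$ that satisfy the moment equalities. Hence $\sum_i\hat\pi_i\log(n\hat\pi_i)\le\log2+o_P(1)$. By Jensen's inequality,
$$\rho(\hat\pi,P_n)=\sum_i\hat\pi_i(n\hat\pi_i)^{-1/2}\ge2^{-1/2}-o_P(1).$$
Both estimators thus avoid $[-5,5]$ with probability approaching one. Symmetry gives the result. □

**Proof of Theorem 2.2.** Let $\mathcal X=\{1,2,3\}$, let $Q$ be uniform, and take $\Theta=[0,1]$ and $\tau(\theta)=\theta$. Complete $e_0=(1,1,1)'/\sqrt3$ to an orthonormal basis $e_0,e_1,e_2$. For a smooth $f:\Theta\to(0,1]$, define
$$\sqrt{P_\theta}=\cos\tfrac{f(\theta)}2\,e_0+\sin\tfrac{f(\theta)}2\,(e_1\cos\theta+e_2\sin\theta).$$
This unit vector has positive entries. Let $g_i(x,\theta)=\mathbb I(x=i)-P_\theta\{i\}$ for $i=1,2$, let $b$ be a large constant, and let $K=b+1$. Assumption 1 holds, $\theta$ is identified, $\mathcal P_\theta=\{P_\theta\}$ and $d(Q,\theta)=f(\theta)$.

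(i) Put $t=\sqrt C$, $x=(t-1)/(t+1)$, $s=1/(2C)$ and $w=1/(s(t+C))$. Consider the points
$$\theta_0=\frac{t-1}{t+C},\qquad\theta_1=0,\qquad\theta_2=1.$$
Let $f=1$ outside their $\epsilon$-neighborhoods. On these neighborhoods, let $f$ have minima $s$, $st$ and $sC$, attained at $\theta_0$, $\theta_1$ and $\theta_2$. Then $C\delta(Q)=1/2$.

As $\epsilon\to0$, the choice $y=xt/(t+C)$ gives $\kappa_{1/2}\le xw+o(1)$. The choice $y=t/(t+C)$ gives $\kappa_{3/4}\le w+o(1)$. A $(C,\gamma)$-adaptive $y$ must therefore satisfy
$$y-\theta_1\le\gamma\,xw\,st+o(1),\qquad\theta_2-y\le\gamma\,w\,sC+o(1).$$
Adding gives $\gamma\ge(t+C)/(xt+C)-o(1)=\gamma_C-o(1)$. This fails for small $\epsilon$.

(ii) Let $f$ have a unique minimum $1/2$ at $0$, with $f(1)=(1+\epsilon)/2$ and $1+\epsilon<C$. Once all three values have been observed, both estimators minimize $d(P_n,P_\theta)$, which converges uniformly to $f$. They thus converge to $0$. For $R\ge C/2$, we have $L_R(0,Q)\ge2/(1+\epsilon)$ and $\kappa_R(Q)\le L_R(1/2,Q)\le1$. Take $\epsilon$ small. □

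**Proof of Theorem 3.1.** We first note that
$$\mu\ge0\ \text{ and }\ \lambda'g(\cdot,\theta)+\mu(b-K)\ge0\text{ on }\mathcal X\quad\Longrightarrow\quad\lambda=0,\ \mu=0.\tag{A.1}$$
Indeed, integrating against $P_\theta$ gives $\mu=0$. Then $\lambda'g=0$ almost surely under $P_\theta$, so $\lambda=0$.

(i) Let $\Gamma$ be the set of triples $(\theta,\lambda,\mu)$ with $\mu\ge0$ and $u\ge-a$. It is closed. It is bounded, because normalizing an unbounded sequence would give a limit that contradicts (A.1).

Let $(\theta,\lambda,\mu)\in\Gamma$ and $\tilde\theta\in\Theta$, and put $h=\|\lambda\|\|\tilde\theta-\theta\|$. Since $g(x,\cdot)$ is $b(x)$-Lipschitz,
$$\lambda'g(\cdot,\tilde\theta)+(\mu+h)(b-K)\ge-a-hK.$$
Multiplying by $a/(a+hK)$ gives an element of $U_{\tilde\theta}$. The sections of $\Gamma$ therefore form a continuous correspondence.

The function $\psi(u(x))$ is continuous on $\Gamma\times\mathcal X$, with values in $[-a/(1-a),1)$. Berge's theorem gives (i). It also shows that the maximizers are upper hemicontinuous in $(Q,\theta)$.

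(ii) Let $\rho_*=\cos^2(d(Q,\theta)/2)$. For $u\in U_\theta$ and $P\in\mathcal P_\theta$, Cauchy–Schwarz gives
$$\rho(P,Q)^2\le P(1+u)\cdot Q\frac1{1+u}\le1-Q\psi(u).$$
Thus $S\le1-\rho_*$, that is, $D\le d$.

For the converse, let
$$\Phi(v,w)=\sup\{\rho(P,Q)^2:\ Pg(\cdot,\theta)=v,\ Pb-K\le w\}.$$
By the reverse Minkowski inequality, $\rho(P,Q)^2$ is concave in $P$. So $\Phi$ is concave, and it is nondecreasing in $w$. The origin is interior to its domain, since a supporting hyperplane evaluated at point masses would contradict (A.1). A supergradient $(\lambda,\mu)$ at the origin has $\mu\ge0$ and gives
$$\rho(P,Q)^2\le Ph,\qquad h=\rho_*+\lambda'g(\cdot,\theta)+\mu(b-K),$$
whenever $Pb<\infty$. By homogeneity, this extends to finite measures $P$.

Point masses show that $h\ge0$. Take $dP=\mathbb I(b\le j)(h+\epsilon)^{-2}dQ$. Then $I=Q[\mathbb I(b\le j)/(h+\epsilon)]$ satisfies $I^2\le I$. Letting $j\to\infty$ and $\epsilon\to0$ gives $Q(1/h)\le1$. In particular $h\not\equiv0$, so $\rho_*>0$ by (A.1).

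Put $u=h/\rho_*-1$. Then $au\in U_\theta$, and concavity of $\psi$ gives $S\ge aQ\psi(u)\ge a(1-\rho_*)$. Hence
$$\sin(D/2)\ge\cos(\pi\eta/2)\sin(d/2)\ge\sin((1-\eta)d/2).$$
The last step holds because $\sin((1-\eta)x)/\sin x$ increases on $(0,\pi/2]$.

If $d(Q,\theta)=0$, a sequence in $\mathcal P_\theta$ converges to $Q$ in total variation. Then $Qb\le K$, and $Qg(\cdot,\theta)=0$ by uniform integrability. The converse is immediate.

(iii) Let $\max f>0$. The function $w\mapsto\log\max_\theta f(\theta)e^{w'\theta}$ is convex, and every maximizer is a subgradient. The maximizer $\theta(f,w)$ is therefore unique for almost every $w$. At such $w$, maximizers for $f_n\to f$ converge to it. Also, $f(\theta(f,W))\ge e^{-\eta}\max f$.

It follows that $\log\mathrm{smax}$ is locally Lipschitz. By the envelope theorem and dominated convergence, its derivative at $f$ in direction $h$ is $E[(h/f)(\theta(f,W))]$, and this is continuous in $(f,h)$.

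The window $\{z<c\}$ is nonempty and relatively open, so $\tau$ is not constant on it. Let $I$ be the interval between the infimum and the supremum of $\tau$ on the window. The function $V_c^+$ is continuous and decreases strictly from infinity to zero, which it reaches at the upper end of $I$. The function $V_c^-$ behaves symmetrically. Hence $Y_c$ and $y_\pm$ exist, are unique and depend continuously on $D$. Moreover, $Y_c$ is interior to $I$ and $\nu>0$.

Let $\theta_0$ and $\theta_\pm$ be the random maximizers in $\mathrm{smax}(1/D)$ and $V_c^\pm(y)$. Since $k_c$ is continuously differentiable, $V_c^\pm$ has continuous derivatives in $(y,D)$ where it is positive, and
$$\partial_y\log V_c^\pm=\mp E|\tau(\theta_\pm)-y|^{-1}\ne0.$$
The implicit function theorem along curves and the chain rule now give (iii).

For later use, let $\beta(z)=-zk_c'(z)/k_c(z)$, $\beta_\pm=\beta(z(\theta_\pm))$ and $\ell_j=h(\theta_j)/D(\theta_j)$. The derivative of $\log z$ in direction $h$ is $h/D-E\ell_0$. The derivative of $Y_c$ is therefore
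$$\frac{E(\beta_-\ell_-)-E(\beta_+\ell_+)+E(\beta_+-\beta_-)\,E\ell_0}{E|\tau(\theta_+)-Y_c|^{-1}+E|\tau(\theta_-)-Y_c|^{-1}}.\tag{A.2}$$
□

**Proof of Theorem 3.2.** Almost surely, $P_n\to P$ in the sense of Section 4. Apply (B.4) below with $Q_n=P_n$ and $\tilde\theta_n=\theta^*$, and use the central limit theorem. □

## Appendix B. Local misspecification

Let $P$ be regular and $Q_n\to P$. For large $n$, $b$ is uniformly integrable under $Q_n$. Hence $m_n(\theta)=Q_ng(\cdot,\theta)$, its Jacobian and $Q_n[gg']$ converge uniformly on $\Theta$ to their values under $P$.

Write $\|m\|_*^2=m'\Omega^{-1}m$ on $\mathbb R^m$ and $|v|^2=v'\Sigma^{-1}v$ on $\mathbb R^p$. Let $\theta_n$ minimize $\|m_n(\theta)\|_*$, with minimum $\delta_n$. Then $\theta_n\to\theta^*$ and $\delta_n\to0$. The symbol $\lesssim$ denotes inequality up to a constant.

The lemmas below are deterministic. The convergence of Section 4 is metrizable with convex balls, and the empirical distribution of a sample from $Q_n$ converges in probability to the limit of $Q_n$. The lemmas therefore apply in probability to $P_n$, and uniformly to the segment between $Q_n$ and $P_n$.

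### B.1. Proofs of the main theorems

**Proof of Theorem 4.1.** Every sequence $Q_n\in\mathcal B_n$ satisfies $Q_n\to P$. If $f$ is a linear combination of the entries of $g(\cdot,\theta^*)$, then
$$\sqrt n|Q_nf|\le\sqrt n\,\|\sqrt{dQ_n}-\sqrt{dP}\|_2\,\|f(\sqrt{dQ_n}+\sqrt{dP})\|_2\le r(Pf^2)^{1/2}+o(1).$$
So $P_ng(\cdot,\theta^*)=O_P(n^{-1/2})$, and (B.4) gives $\sqrt n(\hat\tau-\tau(\theta^*))=\sqrt nP_n\varphi_P+o_P(1)$. By Lindeberg's theorem, every subsequential limit is $N(s,B^*)$ with $|s|\le r\sqrt{B^*}$.

Conversely, let $h$ be bounded with $Ph=0$ and $Ph^2<r^2$. Then $(1+h/\sqrt n)P\in\mathcal B_n$ for large $n$, and this sequence yields $s=P(h\varphi_P)$. Such values come arbitrarily close to $r\sqrt{B^*}$.

The truncated risk is increasing in $|s|$. The inner limit is therefore $E[t\wedge B^*(Z+r)^2]$, with $Z$ standard normal. Let $t\to\infty$. □

**Proof of Theorem 4.2.** Expansion (B.3) holds for every small $\eta$. By Theorem 3.1(ii), it therefore holds with $d$ in place of $D$. In particular $\delta(Q_n)/\delta_n\to1$.

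The set $\{\theta:d(Q_n,\theta)<R_n\}$ shrinks to $\theta^*$. On this set, Lemma B.2 gives
$$|T(Q_n)-\tau(\theta)|\le\sqrt{B^*}|\theta-\theta_n|+o(\delta_n+|\theta-\theta_n|).$$
Hence $\limsup L_{R_n}(T(Q_n),Q_n)\le\sqrt{B^*}$.

For fixed $s>0$, the two points $\theta_n\pm\delta_ns\Sigma\dot\tau/\sqrt{B^*}$ eventually belong to the set. They show that $\liminf\kappa_{R_n}(Q_n)\ge\sqrt{B^*}s/\sqrt{1+s^2}$. Let $s\to\infty$. □

### B.2. Auxiliary lemmas and proofs

**Lemma B.1.** *Let $\tilde\theta_n\to\theta^*$ and $m=m_n(\tilde\theta_n)$. Let $(\lambda,\mu)$ be any maximizer in (2) at $(Q_n,\tilde\theta_n)$. Then*
$$D(Q_n,\tilde\theta_n)=\|m\|_*(1+o(1)),\qquad\lambda=\tfrac12\Omega^{-1}m+o(\|m\|),\qquad\mu=o(\|m\|^2).$$

**Proof.** For every $u\in U_{\tilde\theta_n}$,
$$Q_n\psi(u)=\lambda'm-\mu(K-Q_nb)-Q_n\frac{u^2}{1+u},\tag{B.1}$$
and $K-Q_nb$ has a positive limit.

Take $\lambda_0=\Omega^{-1}m/2$, $s=\|\lambda_0\|$ and $\mu_0=s^\alpha(2/a)^{\alpha-1}$. Where $sb^{1/\alpha}\le a/2$, we have $\lambda_0'g\ge-a/2$. Elsewhere, $\mu_0b\ge sb^{1/\alpha}$. The corresponding $u$ is thus feasible once $\mu_0K\le a/2$.

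For this $u$ we have $u=\lambda_0'g+O(s^\alpha)$ on each set $\{b\le t\}$. Everywhere,
$$u^2/(1+u)\lesssim\min(u^2,|u|)\lesssim s^2b.$$
Uniform integrability and (B.1) give $S\ge\|m\|_*^2/4-o(\|m\|^2)$.

At a maximizer, (B.1) is nonnegative, so $\mu=O(\|\lambda\|\|m\|)$. On $\{b\le t\}$, the function $u$ is then $\lambda'g+o(\|\lambda\|)$, and it is bounded because $\Gamma$ is compact. Fixing a large $t$ gives $Q_n[u^2/(1+u)]\gtrsim\|\lambda\|^2$. Hence $\lambda=O(\|m\|)$.

It follows that $u\to0$ uniformly on each $\{b\le t\}$, and that $Q_n[u^2/(1+u)]\ge\lambda'\Omega\lambda-o(\|m\|^2)$. Thus
$$S\le\tfrac14\|m\|_*^2-(\lambda-\lambda_0)'\Omega(\lambda-\lambda_0)-\mu(K-Q_nb)+o(\|m\|^2).$$
Comparing the two bounds on $S$ proves the lemma. □

The mean value theorem and the first-order condition for $\theta_n$ give, for any $\tilde\theta_n\to\theta^*$,
$$m_n(\tilde\theta_n)=m_n(\theta_n)+G(\tilde\theta_n-\theta_n)+o(|\tilde\theta_n-\theta_n|),\qquad G'\Omega^{-1}m_n(\theta_n)=o(\delta_n).\tag{B.2}$$
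With Lemma B.1, this yields
$$D(Q_n,\tilde\theta_n)=\big(\delta_n^2+|\tilde\theta_n-\theta_n|^2\big)^{1/2}(1+o(1)).\tag{B.3}$$
By Theorem 3.1, $D(Q_n,\cdot)$ is eventually bounded away from zero outside each neighborhood of $\theta^*$. So $D(Q_n,\theta)\gtrsim\delta_n+|\theta-\theta_n|$ on all of $\Theta$.

**Lemma B.2.**

*(i) $T(Q_n)=\tau(\theta_n)+o(\delta_n)$. Moreover, for any $\tilde\theta_n\to\theta^*$,*
$$T(Q_n)=\tau(\tilde\theta_n)-Fm_n(\tilde\theta_n)+o(\|m_n(\tilde\theta_n)\|).\tag{B.4}$$

*(ii) $\varphi_{Q_n}\to\varphi_P$ uniformly on each $\{b\le t\}$, and $|\varphi_{Q_n}|\lesssim\sqrt b$.*

*(iii) If $\delta_n>0$, the measures $M_{D(Q_n,\cdot)}$ have bounded total variation and are supported within $O(\delta_n)$ of $\theta_n$.*

**Proof.** Equation (B.4) follows from the first claim and (B.2). If $\delta_n=0$ and $n$ is large, then $Q_n$ is regular with parameter $\theta_n$, and the other claims are immediate. Suppose that $\delta_n>0$, and put $v=(\theta-\theta_n)/\delta_n$.

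The windows and all the random maximizers lie in a bounded set of values of $v$. Uniformly on bounded sets,
$$D/\delta_n\to\bar z(v)=(1+|v|^2)^{1/2},\qquad(\tau-\tau(\theta_n))/\delta_n\to\dot\tau'v,\qquad W'(\theta-\theta_n)\to0.$$
Since $EW=0$, smax acts in the limit as the ordinary maximum. Hence $z\to\bar z$, and
$$V_c^\pm(\tau(\theta_n)+\delta_ny)/\delta_n\to\bar V_c(\mp y),\qquad\bar V_c(y)=\max_v(\dot\tau'v+y)k_c(\bar z(v)).$$
The function $\bar V_c$ is continuous, unbounded, positive at zero and strictly increasing where positive. Therefore, for some $y^\circ>0$,
$$Y_c=\tau(\theta_n)+o(\delta_n),\qquad y_\pm=\tau(\theta_n)\pm y^\circ\delta_n+o(\delta_n).$$
The argument of $\chi$ in (4) tends to $1/2$. So, for large $n$, $Y=Y_{c_0}$ on a neighborhood of $D(Q_n,\cdot)$. This proves (i), and shows that $M_{D(Q_n,\cdot)}$ is given by (A.2) with $c=c_0$.

On $\{|v|=s\}$, the function $\dot\tau'v$ has maximum $\sqrt{B^*}s$, attained only at $s\Sigma\dot\tau/\sqrt{B^*}$. With $z=\sqrt{1+s^2}$, the first-order condition for maximizing $s\,k_{c_0}(z)$ is $\beta(z)s^2/z^2=1$. Its left side is strictly increasing, so it has a unique solution $(s_*,z_*)$. Uniformly in $W$, we obtain
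$$\theta_\pm=\theta_n\pm\delta_nv_*+o(\delta_n),\qquad v_*=s_*\Sigma\dot\tau/\sqrt{B^*},\qquad\beta_\pm\to z_*^2/s_*^2 .$$
Together with (A.2), this proves (iii).

By Lemma B.1, uniformly for bounded $v$ and on $\{b\le t\}$,
$$\varphi_{Q_n,\theta}=\frac{(m_n(\theta_n)/\delta_n+Gv)'\Omega^{-1}g(\cdot,\theta^*)}{\bar z(v)}+o(1).$$
Also, every feasible $u$ with $\|\lambda\|\lesssim\delta_n$ and $\mu\lesssim\delta_n^2$ satisfies
$$|\psi(u)|\lesssim\min(1,|u|)\lesssim\delta_n\sqrt b.\tag{B.5}$$
This gives the bound in (ii). Finally, (A.2) gives
$$\varphi_{Q_n}=\frac{\sqrt{B^*}z_*}{2s_*}\cdot\frac{-2v_*'G'\Omega^{-1}g(\cdot,\theta^*)}{z_*}+o(1)=\varphi_P+o(1).\qquad\square$$

## Appendix C. Global misspecification

Write $\mathbb G_n=\sqrt n(P_n-Q_n)$, where $Q_n$ is the sampling distribution. We use three published facts.

(E1) Let $\mathcal F$ be a pointwise measurable class with envelope $\bar F$ and uniform entropy integral $J$. If $\sup_{\mathcal F}Q_nf^2\le s^2Q_n\bar F^2$ with $0<s\le1$, then
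$$E\sup_{\mathcal F}|\mathbb G_nf|\lesssim J(s)(Q_n\bar F^2)^{1/2}+\frac{J(s)^2}{s^2\sqrt n}\Big(E\max_{i\le n}\bar F(X_i)^2\Big)^{1/2}$$
(Chernozhukov, Chetverikov and Kato, 2014, Theorem 5.2).

(E2) A VC-subgraph class has $J(s)\lesssim s\sqrt{\log(e/s)}$. Its closed absolutely convex hull has $J(s)\lesssim s^\epsilon$ for some $\epsilon>0$. The constants depend only on the VC index. Monotone transformations preserve the VC property (van der Vaart and Wellner, 1996, Section 2.6).

(E3) If $|f|\le B$ and $Q_nf^2\le s^2$ on $\mathcal F$, then $Z=\sup_{\mathcal F}|\mathbb G_nf|$ satisfies $Z\lesssim EZ+s\sqrt x+Bx/\sqrt n$ with probability at least $1-e^{-x}$ (Bousquet, 2002).

All the classes below consist of continuous functions on $\mathcal X$, so they are pointwise measurable.

### C.1. Proofs of the main theorems

**Proof of Theorem 5.1.** Since $1-\eta\ge e^{-2\eta}$, part (i) follows from Theorem 3.1(ii) and Lemma C.2. For (ii), it suffices to show that $e^{-\eta}\le D(P_n,\theta)/D(Q,\theta)\le e^\eta$ for all $\theta$, with the stated probability.

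Put $\zeta^2=\log n/n$. Apply (E1)–(E3) to $\{\psi(u):Q\psi(u)^2\le s^2\}$, for each of the $O(\log n)$ dyadic values of $s$ between $n^{-1/2}$ and the uniform bound on $|\psi(u)|$. A union bound shows that, with probability at least $1-1/n$,
$$|(P_n-Q)\psi(u)|\lesssim\zeta\,(Q\psi(u)^2)^{1/2}+\zeta^2\quad\text{for all }\theta\text{ and all }u\in U_\theta .$$

If $u\in U_\theta$, then $u/2\in U_\theta$, and
$$2\psi(u/2)-\psi(u)=\psi(u)^2\,\frac{1+u}{2+u}\ge\frac{1-a}2\,\psi(u)^2 .$$
Thus $Q\psi(u)^2\lesssim2S-Q\psi(u)$, where $S=S(Q,\theta)$. For any $\epsilon\in(0,1)$ and some constant $A_1$, it follows that
$$|(P_n-Q)\psi(u)|\le\epsilon\,(2S-Q\psi(u))+A_1\zeta^2/\epsilon .$$
Applying this at the sample and population maximizers gives
$$|S(P_n,\theta)-S|\le\epsilon S+A_1\zeta^2/\epsilon .$$
Since $S\gtrsim\delta(Q)^2$, the right side is at most $2\epsilon S$ when $\delta(Q)\ge A\zeta$ and $A$ is large enough. Finally, $\log\arcsin\sqrt S$ is a uniformly continuous function of $\log S$ for $S\in(0,1]$. Choosing $\epsilon$ small in terms of $\eta$ completes the proof. □

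**Proof of Theorem 5.2.** Let $Q_{n,t}=Q_n+t(P_n-Q_n)$. By passing to subsequences, it suffices to treat three cases.

*Case 1: $Q$ is misspecified.* On a neighborhood of $Q$, $S$ is bounded away from 0 and 1, and the measures $M_D$ have bounded total variation. The influence functions (5) therefore lie in a fixed multiple $\mathcal F$ of the closed absolutely convex hull of $\{\psi(u)\}\cup\{1\}$. This class is bounded, and it is equicontinuous because $\Gamma$ is compact.

Let $\tilde Q_n\to Q$ and let $x$ belong to the support of $Q$. The maximizers in (2) are upper hemicontinuous, and they are unique on that support by Lemma C.3. So $\varphi_{\tilde Q_n,\theta}(x)\to\varphi_{Q,\theta}(x)$ uniformly in $\theta$, and the limit is continuous in $\theta$. Theorem 3.1(iii) gives $\varphi_{\tilde Q_n}(x)\to\varphi_Q(x)$.

Weak convergence is uniform over bounded equicontinuous classes (Ranga Rao, 1962). Hence $Q_n(\varphi_{\tilde Q_n}-\varphi_Q)^2\to0$ and $\sigma(\tilde Q_n)\to\sigma(Q)$. This proves that $\sigma(P_n)$ is consistent, and that
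$$\sup_{0\le t\le1}Q_n(\varphi_{Q_{n,t}}-\varphi_Q)^2\xrightarrow{P}0.\tag{C.1}$$

With probability approaching one, Lemma C.3 applies and gives
$$\sqrt n(\hat\tau-T(Q_n))=\int_0^1\mathbb G_n\varphi_{Q_{n,t}}\,dt.\tag{C.2}$$
Apply (E1) and (E2) to the elements of $\mathcal F-\varphi_Q$ with small second moment, letting $n\to\infty$ and then $s\to0$. With (C.1), this shows that (C.2) equals $\mathbb G_n\varphi_Q+o_P(1)$.

*Case 2: $Q$ is regular and $\sqrt n\delta_n\to\infty$,* in the notation of Appendix B. By (E1), $\sup_\theta\|\mathbb G_ng(\cdot,\theta)\|=O_P(1)$. The analogue of $\delta_n$ for $Q_{n,t}$ is therefore $\delta_n(1+o_P(1))$, uniformly in $t$. So the segment avoids $\mathcal P$, and (C.2) holds, with probability approaching one.

Lemma B.2(ii) and uniform integrability of $b$ give (C.1). By Lemmas B.1 and B.2(iii), the functions $\varphi_{Q_{n,t}}$ lie, with probability approaching one, in a fixed multiple of the closed absolutely convex hull of
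$$\{\psi(u)/\delta_n:\ (\theta,\lambda,\mu)\in\Gamma,\ \|\lambda\|\le A_2\delta_n,\ \mu\le\delta_n^2\}\cup\{1\},$$
for some constant $A_2$. These classes have bounded VC index. By (B.5), they have a common envelope proportional to $\sqrt b$. Uniform integrability gives $E\max_ib(X_i)=o(n)$. We conclude from (E1) and (E2) as in Case 1.

*Case 3: $Q$ is regular and $\sqrt n\delta_n=O(1)$.* Both $Q_ng(\cdot,\theta_n)$ and $P_ng(\cdot,\theta_n)$ are $O_P(n^{-1/2})$. Apply (B.4) to both measures with $\tilde\theta_n=\theta_n$, and subtract:
$$\sqrt n(\hat\tau-T(Q_n))=-F\,\mathbb G_ng(\cdot,\theta_n)+o_P(1)=\mathbb G_n\varphi_Q+o_P(1).$$

In Cases 2 and 3, consistency of $\sigma(P_n)$ follows from Lemma B.2(ii). In all three cases, $\varphi_Q$ is continuous and $\varphi_Q^2$ is uniformly integrable under $Q_n$. Lindeberg's theorem gives the normal limit. □

### C.2. Auxiliary lemmas and proofs

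**Lemma C.1.** *We have $\gamma_C\ge1+1/C$. Moreover, for $t\ge1$, $0\le x\le1$ and $w\ge C$,*
$$\min\{t+w,\ x(1+t)+w+1\}\le\gamma_C\,(xt+w).$$

**Proof.** The first claim is equivalent to $(\sqrt C-1)^2\ge0$. For the second, subtract $xt+w$ from both sides. It then suffices to show that
$$\min\{(1-x)t,\ 1+x\}\le(\gamma_C-1)(xt+C).$$
At $x_0=(t-1)/(t+1)$, the two terms on the left are equal. Their ratio to $x_0t+C$ is
$$\frac2{t+C/t+C-1}\le\frac2{2\sqrt C+C-1}=\gamma_C-1.$$
For $x\ge x_0$, the left side decreases and the right side increases. On $[0,x_0]$ both sides are affine, and the inequality holds at $x=0$ by the first claim. □

**Lemma C.2.** *Let $\gamma>\gamma_C$, and let $\eta$ be small enough in terms of $C$ and $\gamma$. If $Q$ is misspecified and $D\in C(\Theta)$ satisfies $e^{-3\eta}d(Q,\cdot)\le D\le e^\eta d(Q,\cdot)$, then $Y(D)$ is $(C,\gamma)$-adaptive at $Q$.*

**Proof.** The conclusion is unaffected by rescaling $d(Q,\cdot)$ and $D$, so we normalize $\delta(Q)=1$. Write $d=d(Q,\cdot)$. Then
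$$e^{-4\eta}d\le z\le e^{5\eta}d .$$
In this proof, $o(1)$ and $O(1)$ refer to $\eta\to0$ and depend only on $C$. Fix $R\ge C$, let $\kappa=\kappa_R(Q)$, and let $y_R$ attain the minimum in (1). Write $V^\pm=V^\pm_{c_1}$ and $k=k_{c_1}$.

*Step 1: parameter values near the best fit.* The window $\{z<c_1\}$ is contained in $\{d<C\}$. By monotonicity and (3),
$$\nu\le\max\{V^+(y_R),V^-(y_R)\}\le e^{5\eta}\kappa .$$
On the window, (3) also gives
$$\pm(\tau-y)\le V^\pm(y)/k(z).\tag{C.3}$$

Let $C_1=Ce^{-\sqrt\eta}$. If $d\le C_1$, then $(z/c_1)^{1/\eta}\le e^{9-1/\sqrt\eta}$, so $1/k(z)\le(1+o(1))d$. For such $\theta$ and every $y\in[y_-,y_+]$, (C.3) yields
$$|Y_{c_1}-\tau|\le(1+o(1))\,\nu d,\qquad|y-\tau|\le(\gamma_C+o(1))\,\kappa d.\tag{C.4}$$
Taking $d=1$ shows that $y_+-y_-=O(\kappa)$. Hence $Y(D)=Z+o(\kappa)$, where $Z$ is the projection of $Y_{c_0}$ onto $[y_-,y_+]$.

Since $d\ge1$, it suffices to prove that $|Z-\tau|\le(\gamma_C+o(1))\kappa d$ on $\{d<R\}$. On $\{d\le C_1\}$, this is (C.4).

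*Step 2: the starting value.* The number $Y_{c_0}$ lies between two values of $\tau$ on $\{z<c_0\}$, and this set is contained in $\{d<e^{6\eta}\}$. Therefore
$$|Y_{c_0}-y_R|\le(1+o(1))\kappa,\qquad|Y_{c_0}-Y_{c_1}|\le(1+o(1))\nu.\tag{C.5}$$

*Step 3: distant parameter values.* Write $d_j=d(\theta_j)$ and $\tau_j=\tau(\theta_j)$. Let $\theta_2$ satisfy $C_1<d_2<R$. By symmetry, assume that $\tau_2>Z$. From (C.5),
$$\tau_2-Y_{c_0}\le\kappa\,(d_2+1+o(1)).\tag{C.6}$$
If $Z\ge Y_{c_0}$, the claim follows because $1+1/C\le\gamma_C$.

Otherwise $Z=y_+<Y_{c_0}$. Let $\theta_1$ maximize $(y_+-\tau)k(z)$, and put $t=1/k(z(\theta_1))$. Then $t\ge1$, $d_1\le e^{4\eta}t$ and $d_1<C$. By (3), the definition of $y_+$ and (C.3),
$$y_+-\tau_1\ge e^{-\eta}\gamma_C\,\nu t,\qquad Y_{c_1}-\tau_1\le\nu t.\tag{C.7}$$
Since $y_+-\tau_1<Y_{c_0}-\tau_1=O(\kappa)$, we also have $\nu t=O(\kappa)$.

We bound $\tau_2-\tau_1$ in two ways. Passing through $y_R$ gives
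$$\tau_2-\tau_1\le(1+o(1))\,\kappa\,(t+d_2).$$
Passing through $Y_{c_0}$ and $Y_{c_1}$, and using (C.5)–(C.7), gives
$$\tau_2-\tau_1\le(1+o(1))\,[\kappa(d_2+1)+\nu(1+t)].$$
Apply Lemma C.1 with $x=\min(1,\nu/\kappa)$ and $w=\max(d_2,C)$. Because $\nu\le(1+o(1))x\kappa$ and $w\le(1+o(1))d_2$, we obtain
$$\tau_2-\tau_1\le(\gamma_C+o(1))(\nu t+\kappa d_2).$$
Subtracting the first inequality in (C.7), and using $\nu t=O(\kappa)$, gives $\tau_2-Z\le(\gamma_C+o(1))\kappa d_2$. □

**Lemma C.3.** *The maximizer in (2) is unique on the support of $Q$. If $Q_t=Q_0+t(Q_1-Q_0)$ is misspecified for all $t\in[0,1]$, then*
$$T(Q_1)-T(Q_0)=\int_0^1(Q_1-Q_0)\varphi_{Q_t}\,dt.$$

**Proof.** The set $U_\theta$ is convex and $\psi$ is strictly concave. Two maximizers therefore agree $Q$-almost surely, and hence on the support of $Q$ by continuity.

For $0<t<1$, the support of $Q_t$ contains those of $Q_0$ and $Q_1$. The envelope theorem thus gives
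$$\partial_tS(Q_t,\theta)=(Q_1-Q_0)\psi(u_{Q_t,\theta}).$$
This derivative is bounded, and it is continuous in $(t,\theta)$ by upper hemicontinuity of the maximizers. So $t\mapsto D(Q_t,\cdot)$ is continuous on $[0,1]$ and continuously differentiable on $(0,1)$, with bounded derivative $(Q_1-Q_0)\varphi_{Q_t,\theta}$. Apply Theorem 3.1(iii), use Fubini's theorem, and integrate over $t$. □
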